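# Feldbaum's Theorem on *n* Intervals, Its Converse, and Sufficiency of the Maximum Principle for Nonlinear Chains

Claude

*Autonomous unpublished manuscript*

The Maximum Principle is sufficient for optimality once a regular synthesis has been found [2, 3]. For non-oscillatory objects of second order, such a synthesis was found in [4]. We treat nonlinear objects of any order $n$ that have one bounded control, triangular (chain) form, and no escape in finite time. We prove that Feldbaum's theorem on $n$ intervals holds for all reachable sets of such an object if and only if its converse holds, and if and only if no extremal has more than $n-1$ switchings. In that case the Maximum Principle is necessary and sufficient for time-optimal transfer to an equilibrium held by an interior control. The optimal control is unique, and the synthesis consists of $2n+1$ cells of class $C^1$ and is homeomorphic to that of the $n$-fold integrator. No convexity of the reachable sets is assumed.

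*Keywords:* Maximum principle; Regular synthesis; Time-optimality; Non-oscillatory objects; Reachable sets

*AMS Classification:* Primary: 49K15, 49N35; Secondary: 93B03, 34C10

## 1. NONLINEAR CHAINS AND THE THEOREM ON *n* INTERVALS

Let $\Omega\subset R^n$ be open, $n\ge2$. We study the controlled object

$$\dot x^i=f^i(x^1,\dots,x^{i+1})\quad(i=1,\dots,n-1),\qquad \dot x^n=a(x)+b(x)u,\qquad |u|\le1, \tag{1}$$

written briefly as $\dot x=f(x,u)$. All functions are of class $C^1$ on $\Omega$, and

$$\alpha_i=\partial f^i/\partial x^{i+1}>0,\qquad b>0. \tag{2}$$

Such an object is called a *chain*. An equation $y^{(n)}=F(y,\dots,y^{(n-1)},u)$, with $F$ of class $C^1$ in the state and continuous and strictly increasing in $u$, has the same trajectories as the chain with $a\pm b=F(\cdot,\pm1)$. Reversing time, and changing the signs of suitable coordinates and possibly of $u$, turns a chain into a chain.

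Controls are measurable, and controls that agree almost everywhere are identified. A *relay control* takes only the values $\pm1$ and has finitely many switchings. The chain is *forward complete* if every control and every initial point in $\Omega$ determine a trajectory in $\Omega$ for all $t\ge0$. *Backward completeness* is defined in the same way. The set of points reached from $x_0$ in time exactly $T$ is denoted by $R(x_0,T)$.

Along a process $x(t),u(t)$, $0\le t\le T$, the conjugate system is

$$\dot\psi=-\psi\,\frac{\partial f}{\partial x}(x(t),u(t)),\qquad \psi=(\psi_1,\dots,\psi_n). \tag{3}$$

A nontrivial solution $\psi$ *supports* the process if $\psi_n(t)u(t)=|\psi_n(t)|$ almost everywhere; this is the maximum condition. A supported process is an *extremal*. We write $\psi(T)\in R^j$ if the last $n-j$ components of $\psi(T)$ vanish.

We use the following standard facts [13].

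**(M1)** Trajectories depend continuously on the initial point and on the control in the weak* topology. For a forward complete chain, $R(x_0,T)$ is compact. A process ending on $\partial R(x_0,T)$ is an extremal, and so is a time-optimal process.

**(M2)** If a process maximizes a $C^1$ function $\gamma(x(T))$ and $\operatorname{grad}\gamma(x(T))\ne0$, it is supported by the solution with $\psi(T)=\operatorname{grad}\gamma(x(T))$. If it maximizes $\varepsilon x^{j+1}(T)$, $\varepsilon=\pm1$, for prescribed $x^1(T),\dots,x^j(T)$, it is supported by a solution with $\psi(T)\in R^{j+1}$ and $\varepsilon\psi_{j+1}(T)\ge0$.

**(M3)** A limit of extremals is an extremal, supported by any limit of their normalized supporting solutions.

**Time-Optimal Problem.** Suppose that $0\in\Omega$ and

$$f^i(0)=0\quad(i<n),\qquad |a(0)|<b(0). \tag{4}$$

Transfer a given point to the origin in the least time.

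For a linear object with real eigenvalues, Feldbaum's *theorem on $n$ intervals* [8] says that optimal controls are relay controls with at most $n-1$ switchings. The converse also holds, and it yields Feldbaum's synthesis [9]. The linear theory rests on convexity and is closely related to the canonical representations of the moment problem [11].

For nonlinear objects, the sufficiency theorems of Boltyanski [2, 3], Piccoli and Sussmann [15], and Garavello [10] require a synthesis or a candidate Bellman function to be given. Existence of a regular synthesis is known for normal linear objects [6], for planar analytic objects with one control [19], and under a priori assumptions on the optimal controls [7]. Sussmann [18] obtained local bounds on the number of switchings. Krener and Schättler [12] described small-time reachable sets in low dimensions by gluing hypersurfaces of concatenated arcs, a picture that we also use. Second-order tests such as [1] give local optimality. The closest global result is that of Boltyanski and Gorelikova [4], recalled as Example 3 in [3]: for $n=2$, a Riccati inequality implies that Feldbaum's synthesis exists and is optimal.

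We treat every $n$. Theorem 1 shows that, for forward complete chains, the theorem on $n$ intervals *implies its own converse*. Theorem 2 deduces, for backward complete chains satisfying (4), that a bound on the number of switchings of extremals is enough for global sufficiency and for the existence of the synthesis. The main idea is to project the reachable set onto the first $j$ coordinates and to replace convexity by an induction on $j$.

## 2. ZEROS OF THE SWITCHING FUNCTION

By (1), the conjugate system has the form

$$\dot\psi_i=-\alpha_{i-1}\psi_{i-1}-\sum_{k\ge i}A_{ki}(t)\psi_k, \tag{5}$$

where the $A_{ki}$ are bounded and the first term is absent for $i=1$.

**DEFINITION 1** A nontrivial solution $\psi$ has *order* $m$ at the moment $\tau$ if $\psi_{n-m}(\tau)$ is the last nonzero component of $\psi(\tau)$. By the *zeros* of $\psi$ we mean the zeros of $\psi_n$, that is, the moments of positive order. Zeros of order one are *simple*.

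**LEMMA 1** *Let $\psi$ have order $m$ at $\tau$, along an arbitrary process.*

(i) *There is $c>0$ such that $\psi_n(t)=(c+o(1))\,\psi_{n-m}(\tau)(\tau-t)^m$ as $t\to\tau$.*

(ii) *In some fixed neighborhood of $\tau$, every solution uniformly close to $\psi$, along a trajectory uniformly close to the given one, has at most $m$ zeros, counted with their orders.*

*Proof* We use Pólya's factorization [16]. Take the solutions $\psi^{(1)},\dots,\psi^{(n)}$ whose values at $\tau$ form the standard basis. For $|t-\tau|\le\delta$ they differ from these values by $O(\delta)$, uniformly over the processes in question. Hence, for $0\le k\le n-1$, there is a unique linear form

$$y_k=\psi_{n-k}+\sum_{l>n-k}c_{kl}(t)\psi_l$$

that vanishes on the last $k$ of these solutions. Its coefficients are Lipschitz and of size $O(\delta)$, and $y_0=\psi_n$.

For $k\le n-2$, (5) shows that $\dot y_k+\alpha_{n-k-1}y_{k+1}$ is a form in $\psi_{n-k},\dots,\psi_n$ which vanishes on the same $k$ solutions. Therefore

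$$\dot y_k=-\alpha_{n-k-1}y_{k+1}+\beta_ky_k$$

with bounded $\beta_k$. Integrating these equations from $\tau$ gives (i).

They also show that $y_{k+1}$ vanishes between any two zeros of $y_k$. At a zero of order $l$, the functions $y_0,\dots,y_{l-1}$ vanish. So $m+1$ zeros, counted with orders, force $y_m$ to vanish somewhere. But $y_m$ is close to $\psi_{n-m}(\tau)\ne0$. This proves (ii). ■

Thus zeros are isolated, every extremal has a relay control, and switchings occur exactly at the interior zeros of odd order. Moreover,

$$\text{the last value of an extremal control is the sign of the last nonzero component of }\psi(T). \tag{6}$$

By Lemma 1(i), the data $x(\tau)$, $\psi(\tau)\neq0$ determine the control on both sides of $\tau$. Hence they determine a unique extremal, which continues as long as it stays in a compact subset of $\Omega$. By uniqueness and (M3), this extremal and its supporting solution depend continuously on the data.

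**LEMMA 2** *Let an extremal on $[0,T]$ be supported by a solution of order $m\ge1$ at $\tau\in[0,T]$, and let it have $k$ switchings other than $\tau$. Then, on an arbitrarily slightly larger interval, there is an extremal with at least $k+m$ switchings. It can be chosen to pass through $x(\tau)$ at the moment $\tau$, with $m$ switchings just after $\tau$.*

*Proof* Put $j=n-m$. Keep $x(\tau)$ and $\psi_1(\tau),\dots,\psi_j(\tau)$, and prescribe $\psi_{j+l}(\tau)=\delta^l\zeta_l$ for $l=1,\dots,m$. For the new extremal, set $z_l(s)=\delta^{-l}\psi_{j+l}(\tau+\delta s)$.

By (5), as $\delta\to0$ these functions converge locally uniformly to the solution of

$$z_0=\psi_j(\tau),\qquad z_l'=-\alpha_{j+l-1}(x(\tau))\,z_{l-1},\qquad z_l(0)=\zeta_l .$$

Here $z_m$ is a polynomial of degree $m$, and its lower coefficients can be prescribed through the $\zeta_l$. Choose them so that $z_m$ has $m$ simple positive roots. For small $\delta$ we obtain $m$ switchings just after $\tau$. The other $k$ sign changes persist by continuity. ■

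## 3. PROJECTIONS OF THE REACHABLE SET

In this section the chain is forward complete. Fix $x_0$ and $T$. Let $\pi_j$ be the projection onto the first $j$ coordinates, let $E(w)$ be the endpoint produced by a control $w$, and put

$$E_j=\pi_jE,\qquad R_j=\pi_jR(x_0,T).$$

Let $B_j$ be the set of relay controls with at most $j$ switchings, with $B_{-1}=\varnothing$. It is compact in $L^1$. Let $D_j^\varepsilon$ consist of the controls with exactly $j$ switchings and last value $\varepsilon$. We identify $D_j^\varepsilon$ with the simplex $0<t_1<\dots<t_j<T$. The map $E$ is of class $C^1$ on the closed simplex.

Let $g(t)$ be the value at $T$ of the solution of the variational equation that equals $e_n=(0,\dots,0,1)^T$ at the moment $t$. Then

$$\psi_n(t)=\psi(T)g(t),\qquad \partial E/\partial t_i=\pm2b(x(t_i))\,g(t_i), \tag{7}$$

where the sign is constant on each simplex. So, up to a nonvanishing factor, the Jacobian of $E_j$ on $D_j^\varepsilon$ is

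$$\Delta_j=\det\big(\pi_jg(t_1),\dots,\pi_jg(t_j)\big),\qquad\Delta_0=1 .$$

**LEMMA 3** *If $\partial R_n\subset E(B_{n-1})$, then $\partial R_j\subset E_j(B_{j-1})$ for $j=1,\dots,n$.*

*Proof* We pass from $j+1$ to $j$. Consider the points $y\in\partial R_j$ that are the unique nearest point of $R_j$ to some $z\notin R_j$. They are dense in $\partial R_j$, and $E_j(B_{j-1})$ is compact, so it suffices to treat these points.

Let $\varepsilon$ be the sign of the last nonzero component of $z-y$. For $\delta>0$, maximize

$$-\tfrac12|\pi_jx-z|^2-\varepsilon\delta x^{j+1}$$

over $R_{j+1}$. The maximum is attained on the boundary, and hence by some $w_\delta\in B_j$. By (M2) and (6), the last value of $w_\delta$ is $-\varepsilon$.

Along a sequence $\delta\to0$ we have $w_\delta\to w\in B_j$. The limit minimizes $|E_j-z|$, so $E_j(w)=y$. By (M2) and (6), its last value is $\varepsilon$.

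If $w$ had exactly $j$ switchings, all nearby elements of $B_j$ would have the same last value as $w$. Hence $w\in B_{j-1}$. ■

**MAIN LEMMA** *Let $0\le j\le n-1$. Assume that $\partial R_n\subset E(B_{n-1})$ and that, for each $k\le j$, the function $\Delta_k$ does not take both signs on either of the simplices $D_k^{\pm}$. Then, for $\varepsilon=\pm1$:*

(i) *almost every $y\in R^j$ has at most one preimage under $E_j$ in $D_j^\varepsilon$;*

(ii) *if $w\in D_j^\varepsilon$ and $\Delta_j(w)\ne0$, then $E_{j+1}(w)\in\partial R_{j+1}$, and $w$ is supported by a solution with $\psi(T)\in R^{j+1}$.*

*Proof* (i) We use induction on $j$, the case $j=0$ being trivial. The open faces $t_1=0$ and $t_j=T$ of $D_j^\varepsilon$ are $D_{j-1}^{\varepsilon}$ and $D_{j-1}^{-\varepsilon}$. The rest of its boundary consists of controls in $B_{j-2}$.

By Sard's theorem and the induction hypothesis, almost every $y'\in R^{j-1}$ has three properties: it lies outside $E_{j-1}(B_{j-2})$, it is a regular value of $E_{j-1}$ on both faces, and it has at most one preimage in each face. Then at most two boundary points of the simplex are mapped by $E_j$ to the line $\{y'\}\times R$, and at these points the boundary crosses the line transversally.

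Let $y$ be a point of this line outside the image of the boundary. The degree of $E_j$ on $D_j^\varepsilon$ at $y$ is the signed number of crossings of the boundary with either of the two rays into which $y$ divides the line. One of these rays has at most one crossing. Hence the degree is $0$ or $\pm1$.

If $y$ is also a regular value, all its preimages contribute to the degree with the same sign. So there is at most one preimage. The values of $y$ that we have excluded form a null set.

(ii) The map $E_j$ is a diffeomorphism near $w$. Hence $w$ is a limit of controls $w'\in D_j^\varepsilon$ for which $y=E_j(w')$ lies outside $E_j(B_{j-1})$, is a regular value on both $D_j^{+}$ and $D_j^-$, and has only one preimage in $D_j^\varepsilon$.

Among the points of $R_{j+1}$ lying over $y$, take the one with the largest $\varepsilon x^{j+1}$. It is a boundary point, so by Lemma 3 it equals $E_{j+1}(w^*)$ for some $w^*\in B_j$. By the choice of $y$, the control $w^*$ has exactly $j$ switchings and $\Delta_j(w^*)\ne0$.

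By (M2), $w^*$ is supported by a solution with $p=\psi(T)\in R^{j+1}$ and $\varepsilon p_{j+1}\ge0$. The covector $p$ annihilates $g(t_1),\dots,g(t_j)$, and $\Delta_j(w^*)\ne0$, so $p_{j+1}\ne0$. Now (6) gives $w^*\in D_j^\varepsilon$, and therefore $w^*=w'$.

Both assertions thus hold for $w'$, and they pass to the limit. ■

**LEMMA 4** *Let $w$ have $j\le n-1$ switchings and be supported by a solution with $\psi(T)\in R^{j+1}$. Assume that no solution supporting $w$ has more than $n-1$ zeros on $[0,T]$, counted with orders. Then $\Delta_j(w)\ne0$ and $\psi_n(0)\ne0$.*

*Proof* A supporting solution with terminal value in $R^{j+1}$ vanishes at the $j$ switchings and has order at least $n-1-j$ at $T$. Hence the switchings are simple zeros, the order at $T$ is exactly $n-1-j$, and there are no other zeros. In particular, $\psi_n(0)\neq0$.

Suppose $\Delta_j(w)=0$. Then some nontrivial solution $\chi$ with $\chi(T)\in R^j$ vanishes at all the switchings. The set of $\lambda$ for which $\psi+\lambda\chi$ supports $w$ contains $0$ and is closed. It is also open, because $\psi+\lambda\chi$ retains the zeros just listed and, by Lemma 1(ii), acquires no new ones.

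So this set is the whole line. Letting $\lambda\to\pm\infty$, we find that both $\chi$ and $-\chi$ support $w$, which is impossible. ■

**LEMMA 5** *Let $0<\theta\le\infty$. Assume that $x_0$ has the following properties for all $T<\theta$:*

(α) *no extremal on $[0,T]$ starting at $x_0$ has more than $n-1$ switchings;*

(β) *for $j\le n-1$, the function $\Delta_j$ does not take both signs on either of $D_j^\pm$;*

(γ) *on $D_{n-1}^\pm$ we have $\Delta_{n-1}\ne0$, and $g(0),g(t_1),\dots,g(t_{n-1})$ are linearly independent.*

*Then, for $T<\theta$, every $w\in B_{n-1}$ leads to $\partial R(x_0,T)$, and no other control on $[0,T]$ leads to the same point.*

*Proof* By (α) and (M1), $\partial R_n\subset E(B_{n-1})$. So the Main Lemma applies with $j=n-1$ and gives $E(D_{n-1}^\pm)\subset\partial R_n$. These two simplices are together dense in $B_{n-1}$, which proves the first assertion.

By (γ), $E_{n-1}$ is a local diffeomorphism on $D_{n-1}^\varepsilon$. By part (i) of the Main Lemma, it is therefore injective there.

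Suppose $E(u)=E(w)$. Prolong $u$ and $w$ by the same relay control to an interval $[0,T']$, $T<T'<\theta$, so that the prolongation $\tilde w$ has exactly $n-1$ switchings. Let $\varepsilon$ be its last value.

The prolongation $\tilde u$ leads to the same boundary point as $\tilde w$. By (M1) and (α), it belongs to $B_{n-1}$. Its last value is $\varepsilon$, so it is a limit of controls $u_k\in D_{n-1}^\varepsilon$. Then $E_{n-1}(u_k)\to E_{n-1}(\tilde w)$. Since $E_{n-1}$ is open and injective on $D_{n-1}^\varepsilon$, we get $u_k\to\tilde w$. Thus $u=w$. ■

## 4. THE CONVERSE OF THE THEOREM ON *n* INTERVALS

**THEOREM 1** *Let the chain* (1), (2) *be forward complete, and let $0<\theta\le\infty$. The following statements, each understood for all $x_0\in\Omega$ and all $0<T<\theta$, are equivalent.*

(a) *Every boundary point of $R(x_0,T)$ is reached by some relay control with at most $n-1$ switchings.*

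(b) *No extremal on $[0,T]$ starting at $x_0$ has more than $n-1$ switchings.*

(c) *Every relay control on $[0,T]$ with at most $n-1$ switchings gives an extremal from $x_0$.*

(d) *Every relay control on $[0,T]$ with at most $n-1$ switchings leads from $x_0$ to a boundary point of $R(x_0,T)$, and is the only control on $[0,T]$ that leads to this point.*

*Proof* The implications (b)⇒(a) and (d)⇒(c) follow from (M1).

**(a)⇒(c).** For $j=0,\dots,n-1$ and either last value $\varepsilon$, we prove by induction:

$(S_j)$ *$\Delta_j\ge0$ for all parameters $(x_0,T,t_1,\dots,t_j)$, and $\Delta_j>0$ on a dense set of them.*

The statement $(S_0)$ is trivial. Assume $(S_0),\dots,(S_{j-1})$. By part (ii) of the Main Lemma and (M3), every control with $j-1$ switchings, from every initial point, is supported by a solution with terminal value in $R^j$.

Take $w\in D_j^\varepsilon$. Let $w'$ be its restriction to $[t_1,T]$, with initial point $x(t_1)$. It has $j-1$ switchings, so it is supported by a solution with $p=\psi(T)\in R^j$. We have $pg(t_i)=0$ for $i\ge2$. Replace the last row of $\Delta_j$ by the combination of all rows with coefficients $p_1,\dots,p_j$, and expand along it. This gives

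$$p_j\,\Delta_j(w)=(-1)^{j-1}\psi_n(t_1)\,\Delta_{j-1}(w'). \tag{8}$$

Suppose $\Delta_{j-1}(w')>0$. Then $p_j\ne0$, and $\varepsilon p_j>0$ by (6). The first value of $w'$ is $(-1)^{j-1}\varepsilon$, so $(-1)^{j-1}\varepsilon\psi_n(t_1)\ge0$. Hence (8) gives $\Delta_j(w)\ge0$.

The map from the parameters of $w$ to those of $w'$ is open. So the condition $\Delta_{j-1}(w')>0$ holds on a dense set, and $\Delta_j\ge0$ everywhere by continuity.

If $\Delta_{j-1}(w')>0$ but $\psi_n(t_1)=0$, move $t_1$ slightly to the right. Adjust $x_0$ so that the trajectory after the new $t_1$ is unchanged. Zeros are isolated, so (8) now gives $\Delta_j>0$. This proves $(S_j)$.

Finally, $(S_0),\dots,(S_{n-1})$, the Main Lemma and (M3) show that all controls with $n-1$ switchings give extremals. Controls with fewer switchings are limits of these, and (c) follows.

**(c)⇒(b).** Suppose an extremal on $[0,T]$ has at least $n$ switchings. So do all extremals whose initial data lie in a small open neighborhood of its data. By Lemma 1(ii), their numbers of zeros are uniformly bounded.

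Among them, choose one whose supporting solution $\psi$ has the largest number of simple zeros in $(0,T)$. Then all its zeros in $(0,T)$ are simple. Indeed, at a multiple zero $\tau$ we could replace $\psi_{n-1}(\tau)$ by a small nonzero number. This would create a new simple zero and keep the old ones.

Let $t_1<\dots<t_n$ be the first $n$ switchings. The linear functionals $\chi\mapsto\chi_n(t_i)$ on the $n$-dimensional space of solutions of (3) all vanish at $\psi$, so they are dependent. Let $r\le n-1$ be the largest number for which the first $r$ of them are independent.

Let $L$ be the common kernel of these $r$ functionals. Every $\chi\in L$ also has $\chi_n(t_{r+1})=0$. Put

$$L'=\{\chi\in L:\ \chi_{n-1}(t_{r+1})=0\}.$$

Since $\psi\in L\setminus L'$, we have $\dim L'=n-r-1$.

Now construct a new relay control. Follow the extremal up to $t_{r+1}$, but do not switch there. Continue the solutions in $L'$ along the new process, and choose $n-r-1$ further switchings in $(t_{r+1},T)$ one after another. Choose each so that vanishing there lowers by one the dimension of the remaining subspace of $L'$. This is possible because a nontrivial solution has isolated zeros.

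The new control has $n-1$ switchings, so by (c) it is supported by some $\chi$. This solution vanishes at $t_1,\dots,t_r$, and so lies in $L$. It therefore vanishes at $t_{r+1}$, without changing sign there. Its order at $t_{r+1}$ is thus even, and $\chi\in L'$. It also vanishes at all the new switchings. Hence $\chi=0$, a contradiction.

**(a), (b), (c)⇒(d).** We check the hypotheses of Lemma 5 at an arbitrary $x_0$. Property (α) is (b), and (β) follows from the statements $(S_j)$.

A control with $n-1$ switchings is supported by some $\psi$, by (c). If a supporting solution had an additional zero on $[0,T]$, or a multiple zero at a switching, Lemma 2 would contradict (b). So Lemma 4 gives $\Delta_{n-1}\ne0$ and $\psi_n(0)\ne0$. Thus $g(t_1),\dots,g(t_{n-1})$ are independent and are annihilated by $\psi(T)$, while $g(0)$ is not. This is (γ), and Lemma 5 gives (d). ■

*Remark* Condition (a) concerns optimal processes only. It holds as soon as every Mayer problem of minimizing $|x(T)-z|^2$, with $z\notin R(x_0,T)$, has a solution with at most $n-1$ switchings; this follows from the density argument in Lemma 3. Theorem 1 turns such information into a statement about *all* extremals.

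## 5. REGULAR SYNTHESIS AND SUFFICIENCY OF THE MAXIMUM PRINCIPLE

We return to the Time-Optimal Problem. Let $V(x)$ be the least transfer time, and put $G_\theta=\{x:V(x)<\theta\}$. Thus $G_\infty$ is the whole controllability region.

**DEFINITION 2** For $k=1,\dots,n$ and $\varepsilon=\pm1$, the *cell* $\sigma_k^\varepsilon$ is the set of points transferred to the origin, in time less than $\theta$, by a relay control with exactly $k$ intervals of constancy and first value $\varepsilon$. The origin is the cell of dimension zero. We denote by $P_k$ the union of the origin and all $\sigma_l^\pm$ with $l\le k$.

**THEOREM 2** *Let the chain* (1), (2) *be backward complete and satisfy* (4), *and let $0<\theta\le\infty$. Assume at least one of the following:*

(I) *no extremal of duration less than $\theta$ has more than $n-1$ switchings;*

(II) *no solution supporting an extremal of duration less than $\theta$ that ends at the origin has more than $n-1$ zeros, counted with orders.*

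*Then:*

(i) *A process of duration less than $\theta$ ending at the origin is time-optimal if and only if it is an extremal, and if and only if its control is a relay control with at most $n-1$ switchings. Every point of $G_\theta\setminus\{0\}$ has exactly one optimal control.*

(ii) *The set $G_\theta$ is open, $V$ is continuous on it, and the $2n+1$ cells form a partition of it. Each $\sigma_k^\varepsilon$ is a $C^1$ submanifold diffeomorphic to $R^k$, on which $V$ is of class $C^1$. For $k\ge2$, optimal trajectories run along $\sigma_k^\varepsilon$ and arrive at $\sigma_{k-1}^{-\varepsilon}$ non-tangentially.*

(iii) *There is a homeomorphism of $G_\theta$ onto the corresponding set for $y^{(n)}=u$ that preserves $V$, the cells, and the optimal trajectories with their time parametrization. In particular, if $\theta=\infty$, the controllability region is homeomorphic to $R^n$.*

(iv) *Put $v(x)=\varepsilon$ on $\sigma_k^\varepsilon$. Suppose a trajectory in $G_\theta$ uses $u=v(x)$ outside $P_{n-1}$ and an arbitrary control on $P_{n-1}$. Then it is the optimal trajectory until it reaches the origin, and it stays there afterwards. In particular, this holds for every Filippov solution of $\dot x=f(x,v(x))$ in $G_\theta$.*

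*Proof* Reverse time. We obtain a forward complete chain, whose reachable set $S(T)$ from the origin is the set of points that can be transferred to the origin in time $T$. We first show that the origin has properties (α)–(γ) for the reversed chain.

Under (I), this was shown in the proof of Theorem 1. Assume (II). Then (α) is immediate.

Fix the last value $\varepsilon$ and consider the connected set of parameters $0<t_1<\dots<t_{n-1}<T<\theta$. The subset corresponding to extremals is closed by (M3). It is nonempty by Lemma 2, applied at $\tau=0$ with $\psi(0)=\pm(1,0,\dots,0)$; the two signs give the two last values.

This subset is also open. At any of its points, Lemma 4 gives $\Delta_{n-1}\ne0$. So for nearby parameters there is a unique solution with $\psi_n(T)=\varepsilon$ that vanishes at the switchings, and it depends continuously on the parameters. By Lemma 1(ii) it has no other zeros, so it supports the control. Hence every control with $n-1$ switchings gives an extremal, and Lemma 4 yields (γ).

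A control with $j$ switchings is a limit of controls with $n-1$ switchings, of which $n-1-j$ tend to $T$. By (M3) and Lemma 1(ii), it is supported by a solution of order at least $n-1-j$ at $T$. Lemma 4 gives $\Delta_j\ne0$, which proves (β). Thus Lemma 5 applies under either hypothesis.

(i) The control $-a(0)/b(0)$ keeps the origin at rest. It is not a relay control, so it is not extremal, and (M1) gives $0\in\operatorname{int}S(\delta)$ for every $\delta>0$. By continuous dependence on the initial point,

$$S(T')\subset\operatorname{int}S(T)\qquad(T'<T). \tag{9}$$

A time-optimal process is an extremal, and an extremal has at most $n-1$ switchings by (α). By Lemma 5, a relay control with at most $n-1$ switchings that ends at the origin starts on $\partial S(T)$. By (9), it is then time-optimal. Optimal controls exist by compactness and are unique by Lemma 5.

(iii) The sets $\{V\le c\}=S(c)$ are compact, and the sets $\{V<c\}$ are open by (9). Hence $G_\theta$ is open and $V$ is continuous.

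Let $W$ be the set of relay controls on intervals $[-T,0]$, $0\le T<\theta$, with at most $n-1$ switchings. Extend them by zero to the left and use the $L^1$ metric. Assign to each control the point that it transfers to the origin. By (i), this is a continuous bijection $W\to G_\theta$. It is a homeomorphism on each compact set $\{T\le c\}$, and hence a homeomorphism.

The $n$-fold integrator satisfies (I), so the same space $W$ describes its synthesis. Composing the two homeomorphisms gives (iii).

(ii) Work in reversed time. A cell of dimension $k$ is parametrized by $0<t_1<\dots<t_{k-1}<T<\theta$. The derivatives with respect to the $t_i$ are given by (7), and the derivative with respect to $T$ is the terminal velocity.

Between switchings the velocity solves the variational equation, and at a switching it jumps by a multiple of $e_n$. At the origin it is a nonzero multiple of $e_n$, by (4). So the derivatives of the parametrization span the same space as

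$$g(0),\ g(t_1),\ \dots,\ g(t_{k-1}). \tag{10}$$

Prolong the control so that it has $n-1$ switchings. Then (γ) shows that the vectors (10) are independent. If $k<n$, we can place one of the added switchings at $T$, so $e_n=g(T)$ is independent of them too.

Thus the parametrization is an immersion, and by (iii) it is an embedding. On the cell, $V$ equals the parameter $T$. For $k<n$, the vector $e_n$ is nowhere tangent to the cell.

In the original time, $f(x,-\varepsilon)$ is tangent to $\sigma_{k-1}^{-\varepsilon}$, and $f(x,\varepsilon)$ differs from it by a nonzero multiple of $e_n$. Hence the arrival is non-tangential.

(iv) By (iii), each $P_k$ is closed in $G_\theta$, and $\sigma_k^\varepsilon$ is relatively open in $P_k$. On any time interval during which the trajectory lies in $\sigma_k^\varepsilon$, we have $u=\varepsilon$ almost everywhere. For $k=n$ this is assumed. For $k<n$ it holds because $\dot x$ and $f(x,\varepsilon)$ are both tangent to the cell, while $e_n$ is not.

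Following the field $f(\cdot,\varepsilon)$ backward from a point of $\sigma_k^\varepsilon$ only lengthens the first interval of the control. So this motion stays in $\sigma_k^\varepsilon$ until $V$ reaches $\theta$. Consequently, a trajectory that remains in $P_k$ cannot enter $\sigma_k^\varepsilon$ from $P_{k-1}$.

By downward induction on $k$, a trajectory that has reached $P_{k-1}$ remains there. It therefore passes through cells of decreasing dimension and uses the optimal control in each of them. ■

*Remarks* Part (ii) provides the cell structure of a regular synthesis in the sense of [3], with an empty exceptional set $N$. We do not examine the representation of the cells by nondegenerate curved polyhedra, which serves in [3] to prove optimality. Part (iv) settles, for this class, the question of optimality of closed-loop solutions, studied for planar linear objects in [5].

By Lemma 1(ii) and compactness of the unit sphere, every backward complete chain satisfies (II) for some $\theta>0$. The largest such $\theta$ is determined by the $(n-1)$-parameter family of extremals that end at the origin.

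## 6. EXAMPLES

*Example 1* Consider a backward complete object $\dot x^1=x^2$, $\dot x^2=F(x^1,x^2,u)$, with $F$ as in Section 1 and $F(0,0,-1)<0<F(0,0,1)$. Put $q=\partial F/\partial x^1$ and $p=\partial F/\partial x^2$. The hypothesis of [4] is that some function $\varphi(x,u)$ satisfies

$$\dot\varphi+\varphi^2-p\varphi-q\le0$$

along all trajectories with $u\equiv\pm1$.

Suppose $\psi_2>0$ between two consecutive switchings of an extremal. On this interval, $z=\psi_1+\varphi\psi_2$ satisfies $\dot z\le-\varphi z$. But $z=-\dot\psi_2$ at both ends, so $z$ is negative at the first switching and positive at the second, which is impossible. The case $\psi_2<0$ is symmetric.

Hence (I) holds with $\theta=\infty$, and Theorem 2 recovers the synthesis of [4].

*Example 2* Suppose that the $i$-th component of $f$ depends, as a function of the state, only on $x^{i-1},x^i,x^{i+1}$, and is nondecreasing in $x^{i-1}$. In reversed time, (3) is a tridiagonal system with nonnegative off-diagonal entries.

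If these entries are bounded below by a positive constant, the last component of a nontrivial solution has at most $n-1$ zeros [14, 17]. Sign changes survive the addition of a small constant to the entries. So (I) holds with $\theta=\infty$.

In particular, Theorem 2 applies for every $n$ to the discretized reaction-diffusion equation

$$\dot x^i=x^{i-1}-2x^i+x^{i+1}+h_i(x^i),\qquad x^0=0,\quad x^{n+1}=u,$$

where the $h_i$ are arbitrary $C^1$ functions with bounded derivatives and $h_i(0)=0$. In this example, optimality could also be obtained by applying the linear theory to the difference of two trajectories.

*Example 3* Theorem 2 also covers objects whose variational equation oscillates along some admissible trajectories. Fix $K>0$ and $\theta<\infty$, and consider

$$y^{(n)}+h(y)=u.$$

Here $h\in C^1$, $h(0)=0$, $h'(0)=K$, $0\le h'\le K$, and $h'=0$ outside $[-\eta,\eta]$. Along the rest trajectory, the variational equation is $\xi^{(n)}+K\xi=0$. If $K$ is large, it has solutions with as many zeros on $[0,\theta)$ as we please.

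Along any process, $\psi_n^{(n)}=\pm h'(y)\psi_n$. By Rolle's theorem, $n$ zeros on an interval of length $\ell$ imply

$$\ell^{\,n-1}\int h'(y(t))\,dt\ge1, \tag{11}$$

the integral being taken over that interval. Since $h'\le K$, an extremal of duration less than $\theta$ has at most $N=N(n,K,\theta)$ intervals of constancy.

If $K\eta\le1/2$, then $|y^{(n)}|\ge1/2$ on each of these intervals. The standard estimate by divided differences shows that $|y|\le\eta$ on a subset of measure at most $C_n\eta^{1/n}$. The integral in (11) is thus at most $KNC_n\eta^{1/n}$.

For small $\eta$, (11) is impossible with $\ell<\theta$. Hence (I) holds, and the Maximum Principle is sufficient on all of $G_\theta$.

*Example 4* We finish with two limitations.

Consider $\ddot y=u$ with $y$ taken modulo $1$. The phase space is a cylinder, diffeomorphic to an open subset of the plane. The object is locally a chain, and no extremal has more than one switching. Yet the extremal with $u=1$ on $[0,1]$ and $u=-1$ on $[1,2]$ leads from the origin back to the origin, so it is not optimal. Thus the global form (1) cannot be replaced by a local one.

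For $\ddot y+y=u$, condition (I) holds exactly when $\theta\le\pi$, although the Maximum Principle is sufficient for all durations by linearity. So the conditions of Theorem 1 characterize Feldbaum's structure of the optimal controls. They are not necessary for sufficiency of the Maximum Principle as such.
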